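# Minimax Regret for Vaccination and Shielding on Arbitrary Contact Networks: An Equivalence with Confidence Bands

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planner uses a pilot experiment to ration an imperfect vaccine on a known contact network. She can also shield individuals completely, at a finite cost each. Infection follows a Reed–Frost SIR process that may be supercritical and may run to its end. Susceptibility is an unknown function of covariates and vaccination, bounded away from zero and infinity.

For every pilot experiment and every model of susceptibility, minimax regret on the worst-case weighted network is shown to equal, up to constants, the minimax risk of a simultaneous upper confidence band. Optimizing as if the band were the truth attains this bound on every network and at every horizon. Conversely, on certain weighted networks of bounded degree, every rule with low regret yields a narrow band with high coverage.

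It follows that plug-in welfare maximization with a centered estimator is not uniformly consistent. For a ring trial of size $n$, the minimax rate is $\sqrt{\log n/n}$ without covariates, and $\min\{1,\sqrt{v(v+\log n)/n}\}$ in a linear model with $v$ uniform binary covariates. Under conditions on the cost and the parameter range, the logarithm is needed even on unweighted networks of bounded degree. Without shielding, no rule is uniformly consistent.

## 1 Introduction

The Ebola vaccine rationed in the Democratic Republic of Congo had been tested in a ring trial in Guinea (Henao-Restrepo et al. (2017)). Such a trial measures how likely an exposed person is to become infected. The planner cares about the size of a whole epidemic on a different network. Near an epidemic threshold, a small error in the first quantity can become a large error in the second.

Ananth (2021) posed the passage from a pilot network to a target network as a statistical decision problem. He bounded the regret of empirical welfare maximization (EWM) for an SIR epidemic stopped after finitely many periods on a network embedded in a lattice. The bound grows with the horizon, the degree and the number of feasible allocations. A lower bound for the SIR model was left open.

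This paper asks how much regret is unavoidable when neither the network nor the horizon is restricted. We use the Reed–Frost form of the SIR model, with a known network and bounded susceptibilities. Besides the rationed vaccine, the planner can fully protect a person at a finite cost, which we call *shielding*. Protective isolation and a fully effective prophylactic are examples. Regret is measured against the best of all feasible allocations.

The answer is that the planner's problem is an inference problem. Score an upper confidence band for susceptibility by its average excess over the truth, plus one if it falls below the truth anywhere. For any experiment and any model,

$$\text{minimax regret on the worst-case weighted network}\ \asymp\ \text{minimax risk of the band}.$$

The constants depend only on the cost of shielding and the range of susceptibilities.

The upper bound holds because a small shielding lottery offsets a small rise in susceptibility on any network. Hence the *optimal* welfare is Lipschitz in the parameters, although the welfare of a fixed allocation can change abruptly. The converse is the main contribution. We construct networks on which every allocation determines a band, and its regret controls both the excess and the coverage of that band.

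Three consequences follow.

1. Plug-in EWM is uniformly consistent only if its estimator overstates every susceptibility with probability tending to one.
2. The parametric rate is unattainable. For a ring trial without covariates, the rate is $\sqrt{\log n/n}$.
3. Heterogeneity costs more under contagion. With $v\ge\log n$ uniform binary covariates in a linear model, the rate is $\min\{1,v/\sqrt n\}$, against at most $\sqrt{v/n}$ for a one-period epidemic.

A second construction obtains the $\sqrt{\log n/n}$ lower bound on unweighted networks of bounded degree. It requires that shielding not be too cheap and that the parameter range contain a critical value. We also show that uniform consistency is impossible without shielding.

Section 2 reviews earlier work. Sections 3 to 6 describe the problem, the model, the experiment and the rule. Section 7 states the results, Section 8 discusses their scope, and Section 9 concludes. Proofs are in the appendix.

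## 2 Literature Review

The first related literature concerns statistical treatment rules. Manski (2004) proposed the minimax regret criterion for treatment choice. Kitagawa, Tetenov (2018) showed that, without spillovers, EWM attains the optimal rate $\sqrt{v/n}$ over policy classes of VC dimension $v$. Viviano (2025) allows local interference. Ananth (2026), a revision of Ananth (2021), replaces the degree bound by a graphon model. It keeps local exposures, and its upper bound grows with the size of the target. Kitagawa, Wang (2023) bound the regret of a plug-in rule for a fully effective vaccine after one round of transmission. These results do not give bounds that are uniform over networks and horizons.

A second literature bases decisions on confidence sets. Manski (2021) calls this as-if optimization; see also Chernozhukov, Lee, Rosen, Sun (2025) and the pessimism principle of Jin, Yang, Wang (2021). The closest result in spirit is that of Andrews, Chen (2025). They show that as-if rules are essentially complete when a decision must come with a high-probability bound on its loss. Tetenov (2012) obtains hypothesis-test rules from asymmetric regret. We require neither a certificate nor an asymmetric criterion. The need for coverage comes from ordinary expected regret and the dynamics of contagion.

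A third literature studies diffusion with uncertain parameters. He, Kempe (2014) and Chen et al. (2016) show that cascades can be very sensitive to perturbations, and study the consequences for seeding. Manski (2010) studies vaccination under partial knowledge of its external effect.

Finally, we borrow tools from probability. Lemma 1 contains the construction of Sellke (1983). The comparison in Lemma 2 is a version of the classical comparison between site and bond percolation; see Hammersley (1961), Kuulasmaa (1982) and Miller (2008). The proof of Theorem 4 uses the weighted second moment method of Lyons (1992), and the stationary non-backtracking walk as in Alon, Hoory, Linial (2002). The proof of Theorem 5 uses an amplifier in the style of Moore, Shannon (1956).

## 3 Setup

### 3.1 Decision Problem

Let $\mu$ be a distribution with positive rational weights on a finite set $\mathcal X$. Every finite population has a covariate distribution of this form. A *target* $\mathcal V$ consists of:

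- $J$ units whose covariates $X_j$ have empirical distribution $\mu$;
- a matrix $A$ of contact intensities $A_{jk}\ge0$;
- a set $I_0$ of initial cases;
- a vaccine budget $B$ and a horizon $\kappa\in\{1,2,\dots,\infty\}$.

The planner observes $\mathcal V$. The degree of a unit is its number of links with positive intensity. The network is *unweighted* if $A_{jk}\in\{0,1\}$, and *undirected* if $A$ is symmetric.

An *allocation* $a=(T,S)$ is a vaccination vector $T\in\{0,1\}^J$ with $\sum_jT_j\le B$, together with a set $S$ of shielded units. A unit with covariate $x$ and vaccination status $t$ has unknown susceptibility $\theta(x,t)$.

**Assumption 1.** *Bounded susceptibility.* For known $0<\underline\theta<\bar\theta$, the function $\theta$ belongs to
$$\mathcal B=\{\theta:\ \underline\theta\le\theta(x,1)\le\theta(x,0)\le\bar\theta\text{ for all }x\}.$$

Let $I(a;\theta)$ be the expected number of new infections by period $\kappa$, divided by $J$, under the model of Section 4. Shielding a unit costs $\lambda\in(0,\infty)$, measured in infections. The planner's loss, or negative welfare, is
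$$L(a;\theta)=I(a;\theta)+\lambda|S|/J.$$
Write $V(\theta)=\min_aL(a;\theta)$.

### 3.2 Statistical Treatment Rules

An *experiment* is any family $\{P_\theta:\theta\in\Theta\}$ of distributions for the pilot data, with $\Theta\subseteq\mathcal B$. The data may include an independent randomization. A *statistical treatment rule* $\hat a$ maps the data and the target to an allocation.

### 3.3 Evaluating Performance

**Definition 1.** *Regret.* Let $R(a;\theta)=L(a;\theta)-V(\theta)$. The minimax regret is
$$\mathcal R=\sup_{\mathcal V}\ \inf_{\hat a}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta R(\hat a;\theta).$$

## 4 Model of Disease Propagation

Write $\theta_j=\theta(X_j,T_j)$.

**Assumption 2.** *Reed–Frost SIR dynamics.* An infected unit is infectious for one period and is then removed. Let $I_s$ be the set infectious in period $s$. Given the past, each susceptible unit $j\notin S$ joins $I_{s+1}$ independently with probability
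$$1-\exp\Big(-\theta_j\sum_{k\in I_s}A_{jk}\Big).$$
Shielded units cannot be newly infected. Neither treatment affects the initial cases.

We write $\phi=1-e^{-\theta}$ for the infection probability from one contact of unit intensity, and $[\underline\phi,\bar\phi]$ for its range. Ananth (2021) takes the infection probability to be linear in the infected share of neighbors. With $A$ row-normalized, Assumption 2 agrees with that form to first order. Our results are for the Reed–Frost form.

**Lemma 1.** *Two representations.*

(a) Draw independent thresholds $\xi_j$, exponential with rate $\theta_j$, and set $\xi_j=\infty$ on $S$. Put $C_0=I_0$ and
$$C_{s+1}=C_s\cup\Big\{j:\sum_{k\in C_s}A_{jk}\ge\xi_j\Big\}.$$
Then $(C_s)$ has the law of the sets infected by period $s$. These sets decrease in the thresholds, so $I(a;\theta)$ increases in each $\theta_j$.

(b) Open each arc $k\to j$ independently with probability $1-e^{-\theta_jA_{jk}}$. For $\kappa=\infty$, the infected set has the law of the set reachable from $I_0$ along open arcs into unshielded units. If the network is unweighted and undirected and all $\theta_j$ are equal, one may instead open undirected links independently.

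**Definition 2.** *Excess.* For positive functions $U$ and $\theta$,
$$\mathrm{Ex}(U,\theta)=\sum_{t\in\{0,1\}}\sum_x\mu(x)\Big[\log\frac{U(x,t)}{\theta(x,t)}\Big]_+ .$$

**Lemma 2.** *A lottery offsets higher susceptibility.* Fix an allocation $(T,S)$ and positive functions $U,\theta$. Let $S'$ contain each $j$ independently with probability $[1-\theta_j/U_j]_+$. Then
$$\mathbb E\,I((T,S\cup S');U)\le I((T,S);\theta),\qquad \mathbb E|S'|/J\le\mathrm{Ex}(U,\theta).$$
Consequently $V(U)\le V(\theta)+\lambda\,\mathrm{Ex}(U,\theta)$ on every target.

## 5 Experiment

The equivalence holds for every experiment. To compute rates we use one outbreak in one pilot village.

**Assumption 3.** *Ring trial.* The pilot has $n$ initially susceptible units. Their covariates $\tilde X_i$ are IID from $\mu$, and their vaccinations $\tilde T_i$ are independent fair coins. Nobody is shielded. The pilot network is fixed and arbitrary, except that each of these units has total contact intensity one with the initial cases. The planner observes the network, covariates, vaccinations and the entire outbreak, which follows Assumption 2.

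## 6 Pessimistic Welfare Maximization

A *band* is a function $U:\mathcal X\times\{0,1\}\to[\underline\theta,\bar\theta]$. Write $U\not\ge\theta$ if $U(x,t)<\theta(x,t)$ for some $(x,t)$.

**Definition 3.** *Band risk.* Let
$$\Lambda(U,\theta)=\mathrm{Ex}(U,\theta)+1\{U\not\ge\theta\},\qquad 
\mathcal C=\inf_{\hat U}\sup_{\theta\in\Theta}\mathbb E_\theta\Lambda(\hat U,\theta),$$
where $\hat U$ ranges over data-dependent bands. Let $\Lambda_t$ denote the same loss computed on arm $t$ alone.

The quantity $\mathcal C$ does not involve the target network.

Let $a^*(U)$ minimize $L(\cdot;U)$, with ties broken in a fixed order. When $\hat U$ is an upper confidence band, we call $a^*(\hat U)$ the *pessimistic rule*. When $\hat\theta$ is a point estimator, $a^*(\hat\theta)$ is *plug-in EWM*.

## 7 Results

Assumptions 1 and 2 are maintained throughout. The first theorem turns any band into a rule.

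**Theorem 1.** *A bound for every network.* The following hold for every target, including directed networks and $\kappa=\infty$.

(a) For every band $U$ and every $\theta\in\mathcal B$,
$$R(a^*(U);\theta)\le\lambda\,\mathrm{Ex}(U,\theta)+1\{U\not\ge\theta\}.$$

(b) Let $U^-\le\theta\le U$, where $U^-$ and $U$ are bands. Choose a feasible $T$ to minimize $I((T,\emptyset);U^-)$, and shield each $j$ independently with probability $1-U^-_j/U_j$. Then the expected infection rate under $\theta$ is at most that of the best feasible allocation without shielding. The expected shielded share is at most $\mathrm{Ex}(U,U^-)$.

The second theorem turns any rule into a band.

**Theorem 2.** *Every allocation determines a band.* There are an absolute constant $\Delta$ and a constant $c_0>0$, depending only on $\lambda$ and $\bar\theta/\underline\theta$, with the following property. Fix any $\mu$, any $t\in\{0,1\}$ and any $\varepsilon>0$. There is a target with a weighted undirected network of degree at most $\Delta$, with $B=tJ$ and $\kappa=\infty$, and a map $a\mapsto U_a\in[\underline\theta,\bar\theta]^{\mathcal X}$, such that
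$$R(a;\theta)\ge c_0\Lambda_t(U_a,\theta)-\varepsilon\qquad\text{for all allocations }a\text{ and all }\theta\in\mathcal B.$$

Neither theorem refers to an experiment. They therefore give the main result for all experiments at once.

**Corollary 1.** *Equivalence.* For every $\mu$, every $\Theta\subseteq\mathcal B$ and every experiment,
$$\frac{c_0}{2}\,\mathcal C\ \le\ \mathcal R\ \le\ \max\{1,\lambda\}\,\mathcal C.$$

**Corollary 2.** *Plug-in EWM.* For every estimator $\hat\theta$ with values in $\mathcal B$ and every $\theta\in\Theta$,
$$\sup_{\mathcal V}\mathbb E_\theta R(a^*(\hat\theta);\theta)\ge\frac{c_0}{2}P_\theta(\hat\theta\not\ge\theta).$$

If one coordinate of $\hat\theta$ has a centered, nondegenerate normal limit, the right side is at least $c_0/4-o(1)$.

The third theorem evaluates $\mathcal R$ in three models.

**Theorem 3.** *Minimax rates.* Under Assumption 3, the following hold for large $n$, with constants depending only on $\lambda,\underline\theta,\bar\theta$.

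(a) *Cells.* If $\mu$ is uniform on $K\le\sqrt n$ values and $\Theta=\mathcal B$, then $\mathcal R\asymp\sqrt{K\log n/n}$.

(b) *Linear model.* If $\mu$ is uniform on $\{-1,1\}^v$ and $\Theta$ consists of the $\theta\in\mathcal B$ for which $\phi(\cdot,0)$ and $\phi(\cdot,1)$ are affine, then
$$\mathcal R\asymp\min\Big\{1,\sqrt{v(v+\log n)/n}\Big\}.$$

(c) *One hidden group.* Let $\mu$ be uniform on $K\ge n$ values. Let $\Theta$ consist of the constant $\underline\theta$ and the $K$ functions obtained by raising it to $\bar\theta$ at a single point $(x,0)$. Then $\mathcal R\asymp1$.

For comparison, suppose $\kappa=1$. Since $ze^{-z}\le1$, we have $|L(a;\theta)-L(a;\theta')|\le\sum_{x,t}\mu(x)|\log(\theta/\theta')(x,t)|$. Plug-in rules then have regret at most of order $\sqrt{K/n}$, $\sqrt{v/n}$ and $1/K$ in the three models. In (c), the possible high-risk sets form a class of VC dimension one, yet regret under contagion does not vanish.

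The fourth theorem shows that the logarithm does not depend on weighted links.

**Theorem 4.** *Unweighted networks.* Let Assumption 3 hold with no covariates and $\Theta=\mathcal B$. Suppose an integer $b\ge2$ satisfies $\underline\phi<1/b<\bar\phi$ and $\lambda>1/(b-1)$. There is a constant $\Delta_b$ such that the following hold for large $n$ over unweighted undirected targets of degree at most $\Delta_b$, with $B=0$ and $\kappa=\infty$.

(a) Minimax regret is of exact order $\sqrt{\log n/n}$.

(b) Plug-in EWM based on the first-period infection frequency of the unvaccinated, truncated to $[\underline\phi,\bar\phi]$, has worst-case regret at least of order $1/\log n$.

Some condition on $\lambda$ is needed here. If $\lambda\le\underline\phi$, shielding exactly the susceptible contacts of the initial cases is optimal for all $\theta$.

The last theorem shows that shielding cannot be dropped.

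**Theorem 5.** *No shielding.* Let Assumption 3 hold with no covariates and $\Theta=\mathcal B$. If all allocations, including the benchmark, must have $S=\emptyset$, then for every $n$,
$$\mathcal R\ge(\bar\phi-\underline\phi)/32.$$

## 8 Illustration and Applicability

Suppose a pilot brackets each susceptibility within a ratio $U/U^-\le1.05$. Theorem 1(b) then shields each person with probability below 4.8%. If the brackets are correct, expected infections are no higher than under the best vaccine allocation for the true parameter. This holds whatever the size or shape of the network.

The idea behind the converse can be seen informally in a well-mixed district with weak links to a large town. A plug-in planner protects the district just up to its estimated herd immunity threshold. If her estimate is slightly low, the district has an outbreak, which reaches the town. When there is a district for each covariate value, one underestimate is enough. This is why coverage must be simultaneous.

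The results have limits. Contact intensities are known, and the vaccine acts only on susceptibility. The lower bounds are worst-case statements. Their networks are very large and are not lattice networks, so they do not contradict Ananth (2021). Theorem 2 also uses weak links and sorting on covariates, and we do not claim the full equivalence for unweighted networks. The pessimistic rule solves the same kind of optimization problem as plug-in EWM, and we do not address its computation.

## 9 Conclusion

Without spillovers, a good treatment rule can be learned without a good confidence statement. Under Reed–Frost contagion with shielding, the two tasks have the same worst-case difficulty. A pilot meant to guide policy on many different networks should therefore report a simultaneous upper band for susceptibility.

## Appendix

### Proof of Lemma 1

(a) Given $C_0,\dots,C_s$, the thresholds of uninfected units are independent. Each is known only to exceed the unit's exposure to $C_{s-1}$, where $C_{-1}=\emptyset$. By lack of memory, the added exposure to $C_s\setminus C_{s-1}$ crosses it with the probability in Assumption 2. Monotonicity follows by induction on $s$.

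(b) Reveal the arc $k\to j$ only when $k$ is infectious and $j$ is susceptible. This reproduces Assumption 2. At most one arc of each link is ever revealed, which gives the last claim. ∎

### Proof of Lemma 2

Under $U$ and the lottery, the thresholds are independent. For $j\notin S$, the threshold has distribution function
$$\min\{1,\theta_j/U_j\}\,(1-e^{-U_jz})\le1-e^{-\theta_jz}.$$
The inequality is clear if $U_j\le\theta_j$. Otherwise it follows because $u\mapsto1-e^{-uz}$ is concave and vanishes at zero. The thresholds are thus stochastically larger than under $\theta$, and Lemma 1(a) gives the first claim.

The second claim follows from $1-1/z\le\log z$. For the last, take $(T,S)$ optimal at $\theta$ and note that $V(U)\le\mathbb E\,L((T,S\cup S');U)$. ∎

### Proof of Theorem 1

(a) Let $a=a^*(U)$. If $U\ge\theta$, then $L(a;\theta)\le L(a;U)=V(U)$. In any case $L(a;\theta)\le V(U)+1$, because $0\le I\le1$. Apply Lemma 2.

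(b) For every feasible $T'$, Lemmas 1 and 2 give
$$\mathbb E I((T,S');\theta)\le\mathbb E I((T,S');U)\le I((T,\emptyset);U^-)\le I((T',\emptyset);U^-)\le I((T',\emptyset);\theta).$$
Lemma 2 also bounds the shielded share. ∎

### Expanders

By Friedman (2008), for each even $d\ge4$ and all large $m$, there is a $d$-regular graph $H_m$ on $m$ vertices whose nontrivial eigenvalues are at most $2\sqrt d$ in absolute value. For $d\ge40000$, the expander mixing lemma gives two properties.

- **(E1)** Every set $Q$ with $|Q|\le m/2$ has at least $d|Q|/4$ edges to its complement.
- **(E2)** Any two disjoint sets of size at least $m/10$ are joined by at least $dm/200$ edges.

**Lemma 3.** Delete $r$ vertices and $f$ edges from $H_m$, where $r+f/d\le m/20$. Then one component contains all but at most $5(r+f/d)$ of the $m$ vertices.

*Proof.* Put $q=4(r+f/d)\le m/5$. By (E1), a union of components of size at most $m/2$ has size at most $q$. If no component exceeded $m/2$, each would have size at most $m/5$. Some union would then have size in $(m/5,2m/5]$, a contradiction. So one component exceeds $m/2$, and the others total at most $q$. ∎

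### Proof of Theorem 2

Fix $d=40000$ and write $\theta_x=\theta(x,t)$. Since $B=tJ$, giving every unit status $t$ is feasible. It is also best for every $S$, by Lemma 1(a). We may therefore assume this choice of $T$, and $U_a$ will depend only on $S$.

Let $N$ be a large integer, and take $m\ge4N^{4N}$. We use Lemma 1(b) throughout.

**Step 1: districts.** A *district of intensity $w$* consists of $m$ disjoint copies of $H_m$ with all links of intensity $w$. Its $m^2$ vertices are *residents*. Each resident has a link of intensity $w/m$ to its own initial case.

Suppose the district is isolated, residents have susceptibility $u$, and $Q$ is the set of unshielded residents. The expected number of infected residents depends on $w$ and $u$ only through $\alpha=wu$. Call it $\chi(Q,\alpha)$. It is continuous and nondecreasing in $\alpha$.

If $\alpha\le1/(2d)$, counting paths gives
$$\chi(Q,\alpha)\le m^2\,\frac{\alpha}{m}\sum_{i\ge0}(d\alpha)^i\le m.\tag{1}$$

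Now let $\alpha\ge5$ and $|Q|\ge\frac{79}{80}m^2$. At least half of the copies have at most $m/40$ shielded residents. In such a copy, let $f$ count the links that are not open in both directions. Then $\mathbb Ef\le dme^{-5}$, so $f/d\le m/40$ with probability at least $0.73$.

On that event, Lemma 3 gives $3m/4$ mutually reachable residents. One of them is infected by its initial case with probability at least $1-e^{-15/4}>0.97$. Hence
$$\chi(Q,\alpha)\ge\frac m2\cdot0.73\cdot0.97\cdot\frac{3m}4>\frac{m^2}4.\tag{2}$$

**Step 2: averaging over intensities.** For $\tau\in[m,m^2/4]$, define
$$s(y,\tau)=\max\{|Q|/m^2:\ \chi(Q,e^y)\le\tau\}.$$
This function decreases in $y$ and increases in $\tau$. We cannot compute it, but we can bound the slope of its average. Put
$$y_0=\log\frac1{2d\bar\theta},\qquad y_1=\log\frac5{\underline\theta},\qquad\Gamma=y_1-y_0,\qquad g(z,\tau)=\frac1\Gamma\int_{y_0}^{y_1}s(y+z,\tau)\,dy.$$
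For $\log\underline\theta\le z\le z'\le\log\bar\theta$, (1) and (2) imply
$$g(z,\tau)-g(z',\tau)=\frac1\Gamma\int_z^{z'}\big[s(y_0+u,\tau)-s(y_1+u,\tau)\big]du\ \ge\ \frac{z'-z}{80\Gamma}.\tag{3}$$

Next consider $\Gamma^{-1}\int s(y,\tau)\,dy$, taken over $[y_0+\log\underline\theta,\ y_1+\log\bar\theta]$. It increases in $\tau$ and lies in $[0,2]$. Among the levels $mN^{4i}$, $0\le i\le N$, there are therefore consecutive levels $\tau_-$ and $\tau_+=N^4\tau_-$ between which it rises by at most $2/N$. Thus
$$g(z,\tau_+)\le g(z,\tau_-)+2/N\qquad\text{for all }z\in[\log\underline\theta,\log\bar\theta].\tag{4}$$

Finally, set $w_i=\exp(y_0+i\Gamma/N)$ for $1\le i\le N$. By monotonicity,
$$g(z,\tau)-\frac1N\le\frac1N\sum_{i=1}^Ns(\log w_i+z,\tau)\le g(z,\tau).\tag{5}$$

**Step 3: the target.** Let $c_1=\min\{1,\lambda\}/40$. Let $D\ge5$ be the least integer with $\lambda/(D+2)\le c_1/2$. Write $\mu(x)=k_x/k$ with integers $k_x$ and $k$.

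For each $x$ and $i$, take $k_x$ districts of intensity $w_i$. There are $G=kNm^2$ residents in all. Give each resident $D$ *town units* of its own. The resident, its initial case and its town units all have covariate $x$. Then $J=(D+2)G$, and the covariate distribution is $\mu$.

Link each resident to five of its town units with intensity $\omega=1/(N^3\tau_-)$. Arrange all town units as a copy of $H_{DG}$. Give the links of this copy an intensity so large that, at susceptibility $\underline\theta$, all their arcs are open with probability at least $1/2$. Degrees are at most $\Delta=d+6$.

**Step 4: the oracle.** For $u\in[\underline\theta,\bar\theta]^{\mathcal X}$, define
$$\Phi(u)=\frac{\lambda}{D+2}\sum_x\mu(x)\big[1-g(\log u(x),\tau_+)\big]\ \le\ \frac{c_1}2.$$
In each district, leave unshielded a set attaining $s(\log w_i+\log\theta_x,\tau_-)$, and shield the other residents. By (4) and (5), this costs at most $\Phi(\theta(\cdot,t))+3\lambda/N$.

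In isolation, the districts would produce at most $kN\tau_-\le JN^{-4}$ expected infections. The probability that one of these infected residents has an open arc into the town is at most $5\omega\bar\theta kN\tau_-=5k\bar\theta/N^2$. If none has, there are no further infections. Hence, for large $N$ and all $\theta\in\mathcal B$,
$$V(\theta)\le\Phi(\theta(\cdot,t))+\varepsilon.\tag{6}$$

**Step 5: the band.** Suppose $S$ contains $r$ town units. If $r>DG/20$, set $U_a\equiv\underline\theta$.

Otherwise, Lemma 3 gives a connected set of unshielded town units, the *core*, that omits at most $5r\le DG/4$ town units. Call a resident *live* if it is unshielded and linked to the core. An unshielded resident that is not live has five town units of its own outside the core. There are thus at most $r$ such residents, and
$$|S|\ge\#\{\text{residents that are not live}\}.\tag{7}$$

Let $Q_\gamma$ be the live set of district $\gamma$, and let $w_\gamma$ be its intensity. Define $U_a(x)$ as the largest $u\in[\underline\theta,\bar\theta]$ such that
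$$\chi(Q_\gamma,w_\gamma u)\le\tau_+\quad\text{for every district }\gamma\text{ with covariate }x.\tag{8}$$
If there is no such $u$, set $U_a(x)=\underline\theta$. This definition does not involve $\theta$.

**Step 6: regret.** Call $a$ *safe* at $\theta$ if $r\le DG/20$ and (8) holds at $u=\theta_x$ for every $x$.

Suppose $a$ is safe. Then $U_a(x)\ge\theta_x$ for every $x$, and $|Q_\gamma|/m^2\le s(\log w_\gamma+\log U_a(x),\tau_+)$. By (5) and (7), $L(a;\theta)\ge\Phi(U_a)$. Then (3) and (6) give
$$R(a;\theta)\ge\frac{\lambda}{80\Gamma(D+2)}\Lambda_t(U_a,\theta)-\varepsilon.$$

Suppose $a$ is not safe. We claim that $L(a;\theta)\ge c_1$. If $r>DG/20$, the cost of shielding alone is at least $\lambda/40$.

Otherwise some district has $\chi(Q_\gamma,w_\gamma\theta_x)>\tau_+$. In its $i$th copy of $H_m$, let $Y_i$ count the live residents reachable from the initial cases through live residents of that copy. The $Y_i$ are independent, $Y_i\le m$, and $\sum_i\mathbb EY_i>\tau_+$.

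For large $N$ we have $\omega\underline\theta m\le1$, and $e^{-z}\le1-z/2$ on $[0,1]$. The probability that none of these residents has an open arc into the core is therefore at most
$$\prod_i\mathbb Ee^{-\omega\underline\theta Y_i}\le e^{-\omega\underline\theta\tau_+/2}=e^{-N\underline\theta/2}\le\frac12.$$
Independently, all arcs within the town are open with probability at least $1/2$. Hence $I(a;\theta)\ge\frac14\cdot\frac34\cdot\frac{D}{D+2}\ge c_1$, which proves the claim.

By (6), $R(a;\theta)\ge c_1/2-\varepsilon$ in this case. Since $\Lambda_t\le1+\Gamma$, the theorem holds with
$$c_0=\min\Big\{\frac{\lambda}{80\Gamma(D+2)},\ \frac{c_1}{2(1+\Gamma)}\Big\}.\qquad∎$$

### Proof of Corollaries 1 and 2

The upper bound in Corollary 1 is Theorem 1(a). For the lower bound, take for each $t$ a rule with maximal regret at most $\mathcal R+\varepsilon$ on the target of Theorem 2. It yields a band for arm $t$ with $\sup_\theta\mathbb E_\theta\Lambda_t\le(\mathcal R+2\varepsilon)/c_0$. Combine the two bands, use $\Lambda\le\Lambda_0+\Lambda_1$, and let $\varepsilon\downarrow0$.

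For Corollary 2, let $a=a^*(\hat\theta)$ on the target of Theorem 2. Since $R(a;\hat\theta)=0$, the theorem applied at $\hat\theta$ gives
$$\log U_a(x)\le\log\hat\theta(x,t)+\frac{\varepsilon}{c_0\mu(x)}.$$
If the right side is below $\log\theta(x,t)$ for some $x$, the theorem applied at $\theta$ gives $R(a;\theta)\ge c_0-\varepsilon$. Letting $\varepsilon\downarrow0$ gives the lower bound $c_0P_\theta(\hat\theta(\cdot,t)\not\ge\theta(\cdot,t))$. Average over $t$. ∎

### Proof of Theorem 3

By Corollary 1 it suffices to evaluate $\mathcal C$. On our parameter range, differences in $\log\theta$ and in $\phi$ are comparable, so we express bands on the $\phi$ scale. The letters $c$ and $C$ denote positive constants, and $\eta$ is a sufficiently small constant.

**Step 1: upper bounds.** Suppose $\max_{x,t}|\hat\phi-\phi|\le r$ with probability at least $1-C/n$. Then $\hat\phi+r$, truncated to $[\underline\phi,\bar\phi]$, has risk at most $C(r+1/n)$. Also $\mathcal C\le C$ always.

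Given covariates and vaccinations, the first-period infection indicators $\tilde Y_i$ are independent Bernoulli variables with means $\phi(\tilde X_i,\tilde T_i)$.

In (a), use cell means. All $2K$ cells have at least $n/(4K)$ units, except with probability at most $2Ke^{-n/(16K)}$. Hoeffding's inequality then allows $r=\sqrt{4K\log n/n}$.

In (b), use the unbiased estimator
$$\hat\phi(x,t)=\frac2n\sum_i1\{\tilde T_i=t\}\,\tilde Y_i\,(1+x\cdot\tilde X_i).$$
Its summands are IID and dominated in absolute value by $|1+x\cdot\tilde X_i|$, which has sub-Gaussian norm at most $C\sqrt v$. A union bound over the $2^{v+1}$ points allows $r=C\sqrt{v(v+\log n)/n}$.

**Step 2: a testing bound.** By Lemma 1(a), the whole pilot outbreak is a function of the triples $(\tilde X_i,\tilde T_i,\xi_i)$. Data processing and the formula for the divergence between exponential laws give
$$\mathrm{KL}(P_\theta\|P_{\theta'})\le Cn\sum_{x,t}\mu(x)\big(\phi(x,t)-\phi'(x,t)\big)^2.\tag{9}$$
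Data processing also gives, for any laws $P,P'$ and any event $E$,
$$P(E)\log\frac1{P'(E)}\le\mathrm{KL}(P\|P')+\log2.\tag{10}$$

Suppose $\Theta$ contains a point $\theta^0$ and, for each $x$, a point $\theta^x$ with
$$\phi^x(x,0)=\phi^0(x,0)+\delta,\qquad\mathrm{KL}(P_{\theta^0}\|P_{\theta^x})\le H.$$
Let $E_x$ be the event that the band at $(x,0)$ is below $\phi^x(x,0)$. If $P_{\theta^0}(E_x)<1/2$ for every $x$, the expected excess at $\theta^0$ is at least $c\delta$. Otherwise (10) gives $P_{\theta^x}(E_x)\ge e^{-2H}/4$ for some $x$. Hence
$$\mathcal C\ge c\min\{\delta,e^{-2H}\}.\tag{11}$$

**Step 3: applications of (11).** In (c), take $\delta=\bar\phi-\underline\phi$ and $H=Cn/K\le C$.

In (a), take $\theta^0\equiv\underline\theta$, and raise $\phi$ at the single point $(x,0)$ by $\delta=\eta\sqrt{K\log n/n}$. We may take $H=(\log n)/16$, so $e^{-2H}=n^{-1/8}\ge\delta$ for large $n$.

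In (b), fix $\phi(\cdot,1)\equiv\underline\phi$, and let $\phi^0(\cdot,0)$ equal the midpoint $\phi_*$ of the range. If $v\le\log n$, take
$$\phi^x(x',0)=\phi_*+\delta\,\frac{x\cdot x'}v,\qquad\delta=\eta\sqrt{v\log n/n}.$$
Again we may take $H=(\log n)/16$, and (11) gives the result.

**Step 4: part (b) when $v>\log n$.** For large $n$ we have $v\ge16$. Let $\delta=\eta\min\{n^{-1/2},v^{-1}\}$. Draw $\sigma$ uniformly from $\{-1,1\}^v$, and set $\phi_\sigma(x,0)=\phi_*+\delta\,\sigma\cdot x$.

Let $P$ be the joint law of $\sigma$ and the data. Let $P'$ be their law when the data are instead drawn from $P_{\theta^0}$, independently of $\sigma$. By (9), $\mathrm{KL}(P\|P')\le(v\log2)/16$.

Given a band, let $\Sigma$ be the random set of sign vectors whose functions it covers. The event $E=\{\sigma\in\Sigma,\ |\Sigma|<2^{v/2}\}$ has $P'(E)\le2^{-v/2}$. So $P(E)\le1/4$ by (10). Either the band fails to cover with probability at least $1/2$, and we are done, or $|\Sigma|\ge2^{v/2}$ with probability at least $1/4$.

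Suppose $|\Sigma|\ge2^{v/2}$. Since $\sum_{i\le v/10}\binom vi<2^{v/2}$, the Sauer–Shelah lemma shows that $\Sigma$ realizes all sign patterns on some set of at least $v/10$ coordinates. For each $x$, choose $\sigma(x)\in\Sigma$ that agrees with $x$ on those coordinates and depends on no others. The average of $\sigma(x)\cdot x$ over $x$ is at least $v/10$.

The band for arm 0 therefore averages at least $\phi_*+\delta v/10$, while every $\phi_\sigma(\cdot,0)$ averages $\phi_*$. Hence $\mathcal C\ge c\delta v$, which is of order $\min\{1,v/\sqrt n\}$. ∎

### Proof of Theorem 4

The upper bound in (a) follows from Theorem 3(a). For the lower bounds, fix $\theta(1)=\underline\theta$ and index the model by $p=\phi(0)$. By Lemma 1(b), links are open independently with probability $p$. Constants may now also depend on $b$.

For small $\delta$, put $p_0=(1-\delta)/b$ and $p_1=(1+\delta)/b$. We construct a target on which, for a constant $\eta>0$,
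$$R(S;p)\ge c|S|/J-8\delta^2\qquad\text{for all }S\text{ and all }p\le p_0,\tag{12}$$
$$R(S;p_1)\ge c/\log(1/\delta)\qquad\text{whenever }|S|\le\eta\delta J.\tag{13}$$

**Step 1: the target.** Let $h$ be the least integer for which $\ell=4(b+1)h$ satisfies $\rho:=b^{-\ell}\le\delta^6$. Then $h\asymp\log(1/\delta)$. Put $m=\rho^{-3/2}$, and choose $k\ge h$ with
$$(1-\rho^{5/4})^{k/(2(b+1)h)}\le\delta/32.\tag{14}$$
By Erdős, Sachs (1963), there is a finite connected $(b+1)$-regular graph $F$ with no cycle of length at most $2k$.

Partition $F$ into $M$ connected *cells*, each of size between $h$ and $(b+1)h$. To do so, root a spanning tree at a leaf, repeatedly remove a minimal descendant subtree with at least $h$ vertices, and merge the remainder with the last one removed. Fix a vertex, the *anchor*, in each cell.

The *backbone* consists of $m$ copies of $F$ and has $G=m|F|$ vertices. Add $M$ *towns*, each a copy of $H_m$, with $d$ large enough that $3(1-1/b)^{d/200}<1$. To the anchor of cell $i$ in copy $r$, attach two paths of $\ell$ links:

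- an *inlet*, ending at a new initial case;
- an *outlet*, ending at vertex $r$ of town $i$.

Degrees are at most $\Delta_b=\max\{b+3,d+1\}$. We have $G\le J\le(8b+9)G$, and the towns contain $mM\asymp J/h$ units.

**Step 2: proof of (12).** Call an infection *direct* if the unit lies in the interior of an inlet and is joined to that inlet's initial case by an open unshielded path. Let $e(p)$ be the expected number of direct infections when $S=\emptyset$. For $p\le p_0$, each shielded unit lowers this number by at most $p/(1-p)\le1/(b-1)$. Thus
$$J\,L(S;p)\ge e(p)+\Big(\lambda-\frac1{b-1}\Big)|S|.\tag{15}$$

Now take $S=\emptyset$ and contract each town to a point, which can only increase infections. Give a path with $j$ links weight $p^j$. The self-avoiding backbone paths from a given vertex have total weight at most $2/\delta$.

A self-avoiding path from a backbone vertex to an initial case alternates between backbone segments and passages through a town, and ends with an inlet. Each passage contributes a factor of at most $m\rho^2\le\delta^3$. The total weight of these paths is at most
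$$\rho\,\frac2\delta\sum_{j\ge0}(2\delta^2)^j\le\frac{4\rho}\delta\le4\delta^2.$$
Paths from a town have total weight at most $m\rho\cdot4\rho/\delta\le4\delta^2$. Any other infection that is not direct requires infection of the anchor or the town at an end of the unit's path. Hence
$$V(p)\le e(p)/J+8\delta^2.\tag{16}$$
Together, (15) and (16) give (12).

**Step 3: most backbone vertices remain well connected.** From now on $p=p_1$ and $|S|\le\eta\delta J$. The notation $o(1)$ refers to $\delta\to0$.

Delete $S$ from the backbone, and then repeatedly delete vertices of degree at most one. Call the result $F^\circ$. The latter deletions do not decrease the number of edges minus the number of vertices. Therefore
$$\sum_{u\in F^\circ}(\deg_{F^\circ}u-2)\ge(b-1)G-2b|S|.$$
Call a backbone vertex *deficient* unless it has degree $b+1$ in $F^\circ$. The display shows that at most $2b|S|$ vertices are deficient.

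Call a cell *intact* if the cell, its inlet and its outlet avoid $S$. At most $|S|$ cells are not intact.

Run a non-backtracking random walk $u_0,u_1,\dots$ on $F^\circ$, started from a uniform directed edge. This sequence is stationary. For small $\delta$, each vertex has stationary probability at most $2/G$, and each non-deficient vertex has probability at least $1/G$.

Define $\gamma\asymp\delta$ by $b^\gamma=(1+\delta)^{1/2}$. Call the path $(u_0,\dots,u_k)$ *regular* if both of the following hold:

- for each $1\le j\le k$, at most $\gamma j$ of $u_0,\dots,u_{j-1}$ are deficient;
- at least half of $u_0,\dots,u_{k-1}$ lie in intact cells.

The maximal ergodic inequality states that a stationary nonnegative sequence $(f_i)$ satisfies $P(\sup_jj^{-1}\sum_{i<j}f_i>\gamma)\le\mathbb Ef_0/\gamma$. So the first condition fails with probability at most $4b|S|/(\gamma G)\le C\eta$. By Markov's inequality, the second fails with probability at most $4(b+1)h|S|/G=o(1)$.

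Call $u\in F^\circ$ *good* if, given $u_0=u$, the path is regular with probability at least $1/2$. All but $(C\eta+o(1))G$ backbone vertices are good.

**Step 4: good vertices are infected with probability at least $\delta/32$.** Fix a good $u$, and let $\nu$ be the law of the path given $u_0=u$. The first $j$ links of a regular path have $\nu$-probability at most $b^{-j+\gamma j}$. Define
$$Z=\sum_{\pi\text{ regular}}\nu(\pi)\,p_1^{-k}\,1\{\pi\text{ is open}\}.$$
Then $\mathbb EZ\ge1/2$. By the girth condition, two such paths share only their common initial segment. Summing over its length $j$ gives
$$\mathbb EZ^2\le\sum_{j\ge0}p_1^{-j}b^{-j+\gamma j}=\sum_{j\ge0}(1+\delta)^{-j/2}\le\frac4\delta.$$
Hence $P(Z>0)\ge\delta/16$. On this event, the open cluster of $u$ in the unshielded backbone meets at least $k/(2(b+1)h)$ intact cells.

Call an intact cell *lit* if its inlet and a fixed spanning tree of the cell are open. This has probability at least $\rho^{5/4}$. Explore the cluster of $u$, and test whether each intact cell is lit on first entering it. At that moment, none of the tested links has been examined.

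By (14), the probability of meeting that many intact cells and finding none lit is at most $\delta/32$. So, with probability at least $\delta/32$, the vertex $u$ is infected using only its own copy of $F$ and that copy's inlets.

**Step 5: the towns amplify the outbreak.** Call a cell *active* if it is intact and contains a good vertex. Harris's inequality says that increasing events are positively correlated. So an active cell infects the town vertex at the end of its outlet with probability at least $\delta\rho^{5/4}/32$, using only its copy of $F$, that copy's inlets and its own outlet. For a given town, these events involve different copies. They are independent of each other and of the town's own links.

The number of inactive cells is at most $|S|+(C\eta+o(1))G/h$. This is at most $mM/20$ for a small constant $\eta$ and all small $\delta$. Thus at least half of the towns have a set $W$ of at least $0.9m$ vertices attached to active cells. These vertices are unshielded.

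Fix such a town. By (E2), any two disjoint sets of at least $m/10$ of its vertices are joined by an open link, except with probability at most $3^m(1-1/b)^{dm/200}=o(1)$. In that case the open graph on $W$ has a component of size at least $m/10$. Otherwise its components could be grouped into two such sets with no open link between them.

This component escapes infection with probability at most
$$\exp(-m\delta\rho^{5/4}/320)\le\exp(-\delta^{-1/2}/320)=o(1).$$
The expected number of infections in towns is therefore at least $cJ/h$.

Direct infections are at least as frequent at $p_1$ as at $p_0$. As in (15), we obtain $L(S;p_1)\ge e(p_0)/J+c/h$. Lemma 2 and (16) give $V(p_1)\le e(p_0)/J+C\delta$. This proves (13).

**Step 6: conclusion.** For (a), take $\delta$ to be a small constant times $\sqrt{\log n/n}$, so that $\mathrm{KL}(P_{p_0}\|P_{p_1})\le(\log n)/16$ by (9). For any rule, let $E=\{|S|\le\eta\delta J\}$.

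If $P_{p_0}(E)<1/2$, then (12) gives expected regret at least $c\delta$ at $p_0$. Otherwise (10) gives $P_{p_1}(E)\ge n^{-1/8}/4$. Then (13) gives expected regret at least $cn^{-1/8}/\log n\ge c\delta$ at $p_1$.

For (b), take $\delta=1/n$ and let the truth be $p_1$. By the Berry–Esseen theorem, the estimate is at most $p_0$ with probability tending to $1/2$. The plug-in allocation has zero regret at the estimate, so (12) then forces $|S|\le C\delta^2J$. Apply (13). ∎

### Proof of Theorem 5

Let $\theta(0)=\theta'(0)=\bar\theta$ and $\theta(1)=\underline\theta<\theta'(1)$. Under $\theta$, vaccinating a unit with exposure $w$ lowers its infection probability by $\beta(w)=e^{-w\theta(1)}-e^{-w\bar\theta}$. Define $\beta'(w)$ in the same way for $\theta'$.

Put $\beta_0=\beta(1)=\bar\phi-\underline\phi$, and fix $w$ with $\beta(w)=\beta_0/2$. By (9), we can take $\theta'$ so close to $\theta$ that the pilot laws are within total variation distance $1/2$ and $\beta'(1)-\beta'(w)\ge\beta_0/4$.

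Fix $q$ strictly between $\phi(1)$ and $\phi'(1)$. Join an initial case to a *hub* by $\lceil q^{-\ell}\rceil$ internally disjoint paths, each with $\ell$ links of intensity one. Call this structure the *trigger*, and let $\ell\to\infty$. Under $\theta$, if the trigger is vaccinated, the hub is infected with probability $o(1)$. Under $\theta'$, it is infected with probability $1-o(1)$ under every allocation.

Link a first group of $N$ units to the hub with intensity one. Link a second group of $N$ units to the initial case with intensity $w$. Choose $N$ so large that the trigger has $o(N)$ units. Let $\kappa=\infty$, and let $B$ be $N$ plus the size of the trigger.

Suppose an allocation vaccinates a share $z$ of the second group. It then vaccinates a share at most $1-z+o(1)$ of the first.

- Under $\theta$, comparison with vaccinating the trigger and the second group gives regret at least $(1-z)\beta_0/4-o(1)$.
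- Under $\theta'$, comparison with vaccinating the first group gives regret at least $z\beta_0/8-o(1)$.

The two regrets sum to at least $\beta_0/8-o(1)$ for every allocation. The two pilot laws have common mass at least $1/2$. So every rule has expected regret at least $\beta_0/32-o(1)$ at one of the two parameters. ∎
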